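\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{obs}[thm]{Observation}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\inc}{\mathsf{in}}
\newcommand{\sig}{\mathsf{next}}
\newcommand{\Form}{\mathsf{Form}}
\newcommand{\Des}{\mathsf{Des}}
\newcommand{\des}{\mathit{des}}
\newcommand{\up}[1]{\mathsf{U}_{#1}}
\newcommand{\class}[1]{[\![#1]\!]}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[Logics of countably additive uncertainty]{A Completeness Dichotomy for Coalgebraic Logics of Countably Additive Uncertainty}
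\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the coalgebraic modal logic of uncertainty over measurable spaces, where probabilities are countably additive. We prove that the upper envelopes of probabilities on $\N$, restricted to the finite and cofinite sets, form a complete analytic set. Hence no analytic family of conditions on sequences of events characterizes them. For polynomial functors with finite constants, and formulas with rational thresholds, we obtain a dichotomy that can be read off the multigraph of ingredients. Either the sound finitary one-step rules, the Archimedean rules and a form of Goldblatt's countable additivity rule give strong completeness, or no analytic set of sound one-step rules does. The second case includes the functors for type spaces and for labelled Markov processes with upper probabilities. When the only representations of uncertainty in the functor are probabilities and upper probabilities, we recover strong completeness by allowing upper expectations in the intermediate steps of proofs.
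\end{abstract}

\maketitle

\section{Introduction}

A system whose transitions are uncertain can be described by a map $X\to TX$, where the functor $T$ records what is observed at a state and how the uncertainty about the next state is represented. When $T$ is assembled from products, coproducts and a few basic functors, a modal language for these coalgebras can be assembled in the same way. One then looks for a deduction system that derives every semantic consequence of every set of formulas.

For probabilities, this program has been carried out on measurable spaces. Moss and Viglizzo \cite{MV} built final coalgebras out of the descriptions of states, and obtained universal Harsanyi type spaces as a special case. Goldblatt \cite{G10} gave deduction systems with an infinitary rule for countable additivity, and proved completeness for those that have the Lindenbaum property. In countable languages, that property can be obtained by arguments of Rasiowa--Sikorski type, as in the work of Kozen, Mardare and Panangaden \cite{KMP} and of Goldblatt \cite{G14}.

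Gallardo and Viglizzo \cite{GV} extended the construction to upper probabilities, plausibility measures and possibility measures. Like Halpern and Pucella \cite{HP02} and Savi\'c, Doder and Ognjanovi\'c \cite{SDO}, they base the rules for upper probabilities on the cover inequalities of Anger and Lembcke \cite{AL}. These characterize the suprema of \emph{finitely} additive probabilities. Accordingly, \cite{GV} works with algebras of sets in place of $\sigma$-algebras, and omits Goldblatt's rule. This raises the question we address here: which rules describe these representations of uncertainty in the original, countably additive setting?

There are reasons to expect a simple answer. Schmeidler \cite{Sch} found a continuity condition under which every finitely additive probability below an upper probability is countably additive. Delbaen \cite{Del} proved that a convex monotone functional on the bounded continuous functions of a Polish space is represented by countably additive measures as soon as it is continuous from below. Nendel \cite{Nen} derived the corresponding statement for $2$-alternating capacities. The related question of when a cooperative game has some countably additive element in its core was studied by Kannai \cite{Kan}, and by Bartl and Pint\'er \cite{BP}, who answer it in terms of the weak closure of a cone.

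We show that for general upper probabilities there is no analogue of the cover inequalities, even on a countable set. The upper envelopes of countably additive probabilities on $\N$, restricted to finite and cofinite sets, form a complete analytic set (Theorem \ref{thm:hard}). Therefore no analytic family of conditions, each involving countably many events, characterizes them (Corollary \ref{cor:patterns}). The transfinite behaviour of linear constraints on $\ell^1$ has been known since Banach \cite{Ban}. The difficulty here is that the constraints must be bounds on probabilities of events, and that \emph{every} bound has to be approached by a measure satisfying all the others.

This leads to a dichotomy (Theorem \ref{thm:dichotomy}). We consider polynomial functors with finite constants, and rational thresholds in formulas. Plausibility and possibility measures are required to be envelopes of countably additive probabilities. A condition on the multigraph of ingredients divides the functors into \emph{tame} and \emph{wild} ones. For a tame functor, the sound finitary one-step rules, the Archimedean rules and a form of Goldblatt's rule give strong completeness, and the descriptions of states form a Polish space. For a wild functor, no analytic set of sound one-step rules gives strong completeness, even if the rules have infinitely many premises and side conditions, and the set of descriptions is not Borel. Every functor that does not use general upper probabilities is tame. The functor for type spaces with upper probabilities over two states of nature is wild. In contrast with the incompleteness example of Friggens and Goldblatt \cite{FG}, the language here is countable.

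The obstruction disappears if proofs may mention upper expectations, in the spirit of \cite{HP07}. For functors whose only representations of uncertainty are probabilities and upper probabilities, the calculus with these auxiliary formulas derives exactly the valid consequences in the original language (Theorem \ref{thm:aux}).

The second section introduces the functors and the tools from descriptive set theory. The third contains the construction on $\N$, and involves no logic. In the fourth we define the calculi and prove incompleteness for wild functors. In the fifth we build canonical coalgebras for tame functors. The last section treats the auxiliary formulas.

\section{Preliminaries}

We work in the category of measurable spaces. Probabilities are countably additive unless we say otherwise, and countable sets carry the discrete $\sigma$-algebra. A \emph{gamble} is a measurable function with finitely many values, all of them rationals in $[0,1]$. We identify a measurable set with its indicator function.

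\begin{defi}
Let $\cP$ be a nonempty set of probabilities on $X$. Its \emph{upper expectation} is the function $\cP^*(f)=\sup_{\mu\in\cP}\int f\,d\mu$ on gambles, and its \emph{upper probability} is the restriction of $\cP^*$ to measurable sets. The five \emph{uncertainty functors} are the following:
\begin{itemize}
\item $\Delta X$ is the set of probabilities on $X$;
\item $\Delta^*X$ is the set of upper probabilities on $X$;
\item $\Delta_{Pl}X$ is the set of those $g\in\Delta^*X$ that are \emph{plausibility measures}, that is, satisfy
\[g(U_1\cap\dots\cap U_n)\le\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}g\Big(\bigcup_{i\in I}U_i\Big);\]
\item $\Delta_{Ps}X$ is the set of those $g\in\Delta^*X$ that are \emph{possibility measures}, that is, satisfy $g(U\cup V)=\max\{g(U),g(V)\}$;
\item $\Delta_EX$ is the set of upper expectations on $X$.
\end{itemize}
Each of these sets has the $\sigma$-algebra generated by the evaluations. A measurable map $h$ sends $g$ to $f\mapsto g(f\circ h)$.
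\end{defi}

If $X$ is finite, all five sets are compact under pointwise convergence. Indeed, $\Delta^*X$ and $\Delta_EX$ are continuous images of the space of nonempty closed subsets of the simplex, and the other three are closed in $\Delta^*X$.

For comparison, we recall the finitely additive characterization.

\begin{thm}[\cite{AL}, see also \cite{HP02}]\label{thm:AL}
A function $g$ from an algebra of subsets of $X$ to $[0,1]$ is the supremum of a set of finitely additive probabilities iff $g(\emptyset)=0$, $g(X)=1$, and $k+ng(U)\le\sum_{i=1}^m g(U_i)$ whenever $k,n,m\in\N$ and $k+n1_U\le\sum_{i=1}^m1_{U_i}$.
\end{thm}

\begin{defi}
A \emph{polynomial functor} is one built from $\Id$ and nonempty finite constants by binary products, binary coproducts and the five uncertainty functors. The \emph{ingredients} of $T$ are $\Id$ and the subexpressions of $T$. They are the nodes of a multigraph with the \emph{definite} edges
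\[S_1\times S_2\overset{\pr_j}{\rightsquigarrow}S_j,\qquad S_1+S_2\overset{\inc_j}{\rightsquigarrow}S_j,\qquad \Id\overset{\sig}{\rightsquigarrow}T,\]
and with an edge $FS\rightsquigarrow S$ for each ingredient $FS$. The letter $F$ always stands for an uncertainty functor.
\end{defi}

We say that $S$ \emph{reaches} $S'$ if there is a path, possibly of length zero, from $S$ to $S'$. Thus $\Id$ reaches every ingredient.

\begin{defi}
An ingredient is \emph{trivial} if it reaches no coproduct and no constant with two or more points. It is \emph{numerical} if it reaches some $FS'$ with $S'$ not trivial. The functor $T$ is \emph{wild} if it has an ingredient $\Delta^*S$ with $S$ numerical, and \emph{tame} otherwise.
\end{defi}

\begin{exa}
Let $M$ have at least two points. The functor $\Delta^*(\Id\times M)$, proposed in \cite{GV} for type spaces, is wild. So are $M\times\Delta^*\Id$, whose coalgebras are imprecise Markov processes with labelled states, and $\Delta^*\Delta M$. The functors $\Delta\Delta^*M$, $\Delta_{Pl}(\Id\times M)$ and $\Delta_E(\Id\times M)$ are tame.
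\end{exa}

Our reference for descriptive set theory is \cite{Kec}. A \emph{tree} is a nonempty set $t\subseteq\N^{<\omega}$ closed under initial segments. A \emph{branch} of $t$ is a sequence $b\in\N^\N$ all of whose initial segments $b|k$ are in $t$, and $t$ is \emph{well-founded} if it has no branch. The trees form a compact metrizable space. The set of trees with a branch is \emph{complete analytic}: it is analytic, and every analytic set is its preimage under a Borel map. In particular, the set of well-founded trees is not analytic \cite[27.1]{Kec}.

For a compact metrizable space $K$, let $\cH(K)$ be the space of its nonempty closed subsets with the Vietoris topology.

\begin{lem}\label{lem:select}
Let $Y$ be a $G_\delta$ subset of $K$. The set $\cH_Y$ of all $C\in\cH(K)$ in which $C\cap Y$ is dense is Borel. There are Borel maps $\xi_n:\cH_Y\to Y$ such that $\{\xi_n(C)\mid n\in\N\}$ is a dense subset of $C$.
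\end{lem}

\begin{proof}
Write $Y=\bigcap_mO_m$ with $O_m$ open. By Baire's theorem, $C\in\cH_Y$ iff, for every $m$, each basic open set that meets $C$ also meets $C\cap O_m$. This is a Borel condition. For $C\in\cH_Y$, an open set meets $C\cap Y$ iff it meets $C$, so $C\mapsto C\cap Y$ is a Borel map into the Effros space of the Polish space $Y$. Compose it with the Kuratowski--Ryll-Nardzewski selectors \cite[12.13]{Kec}.
\end{proof}

\section{Upper probabilities on a countable set}

Let $\mathcal F$ be the algebra of finite and cofinite subsets of $\N$, and let $\mathcal U\subseteq[0,1]^{\mathcal F}$ be the set of restrictions of elements of $\Delta^*\N$. Every element of $\Delta^*\N$ is continuous from below, and is therefore determined by its restriction. Continuity from below and the cover inequalities on $\mathcal F$ do not characterize $\mathcal U$.

\begin{exa}
List a countable set as $c,a_0,b_0,a_1,b_1,\dots$. Let $g(E)=1$ if $E$ contains some pair $\{a_n,b_n\}$, let $g(\emptyset)=0$, and let $g(E)=1/2$ otherwise. Then $g$ is continuous from below. On $\mathcal F$ it is the supremum of the fair coins on the pairs and of the finitely additive probability with mass $1/2$ at $c$ and mass $1/2$ at infinity. A countably additive $\mu\le g$ gives at most $1/2$ to each of $\{c,a_0,a_1,\dots\}$ and $\{c,b_0,b_1,\dots\}$. Hence $\mu(\{c\})=0$, although $g(\{c\})=1/2$.
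\end{exa}

This example is refuted by one passage to the limit followed by one cover inequality. The next theorem implies that no analytic collection of such arguments is enough in general.

\begin{thm}\label{thm:hard}
To each tree $t$ one can assign a monotone function $g_t:2^\N\to[0,1]$, continuous from below and with $g_t(\emptyset)=0$, so that $(t,E)\mapsto g_t(E)$ is Borel and:
\begin{enumerate}
\item if $t$ has a branch, then $g_t\in\Delta^*\N$;
\item if $t$ is well-founded, then no element of $\Delta^*\N$ agrees with $g_t$ on all finite sets.
\end{enumerate}
Consequently, $\mathcal U$ is complete analytic.
\end{thm}

The proof uses a system of linear equations on events which forces a certain quantity to flow down the tree. The flow is a linear functional of the measure, but it is concealed from individual events. As a result, finitely supported measures with no flow attain all the values of $g_t$, apart from a few determined at the root. These remaining values need a branch, and any branch will serve.

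\subsection{A linear system on a tree}

For a summable function $d$ and a subset $A$ of its domain, we write $d(A)=\sum_{z\in A}d(z)$. Let $W=W_+\cup W_-$, where $W_+$ and $W_-$ are disjoint sets with three elements each. Let $w:W\to\{1,-1\}$ take the value $\pm1$ on $W_\pm$, and put
\[\Omega=\{(I,J)\mid I,J\subseteq W,\ 2w(I)+w(J)=0\}.\]
A \emph{marker} is a vector in $\{0,1\}^W$ with at most one nonzero entry.

\begin{lem}\label{lem:rigid}
Let $c,c'\in\mathbb R^W$ satisfy $c(I)+c'(J)\in\{0,1\}$ for all $(I,J)\in\Omega$. Then there are markers $\beta,\beta'$ with $c(I)+c'(J)=\beta(I)+\beta'(J)$ on $\Omega$.
\end{lem}

\begin{proof}
Write $c=\beta+aw$, where $a$ is the minimum of $c$ on $W_+$. For $i\in W_+$ and $j\in W_-$ we have $(\{i,j\},\emptyset)\in\Omega$, so $\beta(i)+\beta(j)\in\{0,1\}$. Choosing $i$ with $\beta(i)=0$ shows that $\beta$ takes values in $\{0,1\}$ on $W_-$. Since $\beta\ge0$ on $W_+$, the same then holds on $W_+$. As $(W,\emptyset)\in\Omega$, we get $\beta(W)\le1$, so $\beta$ is a marker. In the same way $c'=\beta'+a'w$ for a marker $\beta'$. On $\Omega$,
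\[c(I)+c'(J)=\beta(I)+\beta'(J)+(a-2a')w(I).\]
Choose $i\in W_+$ with $\beta(i)=0$, and a two-element set $J\subseteq W_-$ with $\beta'(J)=0$. Then $(\{i\},J)\in\Omega$, and so $a-2a'\ge0$. Exchanging $W_+$ and $W_-$ gives $a-2a'\le0$.
\end{proof}

We attach a finite \emph{block} $Z_s$ to each $s\in\N^{<\omega}$: the block of the empty sequence is $Z_\emptyset=W$, and otherwise $Z_s=\{s\}\times\Omega$. Let $Z$ be the union of the blocks. We write $sn$ for $s$ followed by $n$. For $i\in W$ and $s\ne\emptyset$, define
\begin{align*}
G_{\emptyset,i}&=\{i\}\cup\{(n,I,J)\in Z\mid n\in\N,\ i\in J\},\\
G_{s,i}&=\{(s,I,J)\in Z\mid i\in I\}\cup\{(sn,I,J)\in Z\mid n\in\N,\ i\in J\}.
\end{align*}
A vector $d\in\ell^1(Z)$ is \emph{balanced} if $d(G_{s,i})=0$ for all $s\in\N^{<\omega}$ and $i\in W$.

\begin{lem}\label{lem:flow}
Suppose that $d$ is balanced, that it vanishes on $Z_s$ for $s\notin t$, and that $\sum_{i\in W}w(i)d(i)\ne0$. Then $t$ has a branch.
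\end{lem}

\begin{proof}
Put $\theta_\emptyset=\sum_iw(i)d(i)$, and $\theta_s=\sum_{(I,J)\in\Omega}w(I)d(s,I,J)$ for $s\ne\emptyset$. Since $w(J)=-2w(I)$ on $\Omega$,
\[0=\sum_{i\in W}w(i)d(G_{s,i})=\theta_s-2\sum_{n}\theta_{sn}.\]
So $\theta_s\ne0$ implies $\theta_{sn}\ne0$ for some $n$, and then $sn\in t$. Starting at $\emptyset$, we obtain a branch.
\end{proof}

The vectors $v\in\mathbb R^\Omega$ that are orthogonal to all the functions $(I,J)\mapsto c(I)+c'(J)$ form a subspace defined over the rationals. Fix a basis of it consisting of integer vectors. For a tree $t$, let $\cL_t$ consist of the following vectors and their negatives, where $i\in W_+$ and $j\in W_-$:
\begin{itemize}
\item[(L1)] the copy on $Z_s$ of each vector in the basis, for $\emptyset\ne s\in t$;
\item[(L2)] $\delta_{(s,\{i,j\},\emptyset)}-\delta_{(sn,\emptyset,\{i,j\})}$, for $s\ne\emptyset$ and $sn\in t$;
\item[(L3)] $\delta_i+\delta_j-\delta_{(n,\emptyset,\{i,j\})}$, for each one-term sequence $n\in t$.
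\end{itemize}
All of them are balanced, finitely supported integer vectors, and their $\ell^1$ norms have a bound that does not depend on $t$.

Define $\tau\in\mathbb R^\Omega$ by $\tau(I,J)=w(I)/6$ if $|I|=1$ and $|J|=2$, and $\tau(I,J)=0$ otherwise. There are $18$ pairs of the first kind, and in each of them $I$ and $J$ lie in opposite halves of $W$. Counting them gives
\begin{equation}\label{eq:tau}
\|\tau\|_1=3,\qquad\sum_{(I,J):\,i\in I}\tau(I,J)=\frac{w(i)}2,\qquad\sum_{(I,J):\,i\in J}\tau(I,J)=-w(i).
\end{equation}
For $b\in\N^\N$, let $d_b\in\ell^1(Z)$ be equal to $w$ on $W$, to $2^{1-k}\tau$ on $Z_{b|k}$ for $k\ge1$, and to zero elsewhere. The next lemma says that a set which does not detect the vectors of $\cL_t$ does not detect $d_b$ either, and it bounds the error caused by exceptional levels.

\begin{lem}\label{lem:hide}
Let $b$ be a branch of $t$, $A\subseteq Z$ and $D\subseteq\N\setminus\{0\}$. Suppose that $v(A)=0$ for every $v\in\cL_t$ supported in $\bigcup_{k\notin D}Z_{b|k}$. Then
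\[|d_b(A)|\le23\sum_{k\in D}2^{-k}.\]
\end{lem}

\begin{proof}
Let $k\ge1$ and $k\notin D$. By (L1), the indicator of $A$ on $Z_{b|k}$ has the form $c(I)+c'(J)$. By Lemma \ref{lem:rigid} it is $\beta_k(I)+\beta'_k(J)$ for some markers $\beta_k,\beta'_k$. Then \eqref{eq:tau} gives
\[d_b(A\cap Z_{b|k})=2^{-k}\langle w,\beta_k\rangle-2^{1-k}\langle w,\beta'_k\rangle.\]
Let $\beta_0$ be the indicator of $A\cap W$. If also $k-1\notin D$, then (L2) or (L3) shows that $\beta_{k-1}$ and $\beta'_k$ have the same sum on each pair $\{i,j\}$ with $i\in W_+$ and $j\in W_-$. So $\beta_{k-1}-\beta'_k$ is a multiple of $w$. Since $\beta_{k-1}\ge0$ and $\beta'_k$ has a zero in each half of $W$, that multiple is zero.

Put $a_k=\langle w,\beta_k\rangle$ for $k\notin D$, and $a_k=0$ for $k\in D$. Thus $|a_k|\le3$ and $a_0=d_b(A\cap W)$. For $k\ge1$ let
\[e_k=d_b(A\cap Z_{b|k})-(2^{-k}a_k-2^{1-k}a_{k-1}).\]
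We have shown that $e_k=0$ unless $k\in D$ or $k-1\in D$. In all cases $|e_k|\le(6+3+6)2^{-k}$. By telescoping, $d_b(A)=\sum_{k\ge1}e_k$, and so $|d_b(A)|\le15\sum_{k\in D}(2^{-k}+2^{-k-1})$.
\end{proof}

\subsection{From the linear system to upper probabilities}

We now encode signed vectors as perturbations of a fixed probability. Let $Z'=Z\setminus W$, take two new points $r_+$ and $r_-$, and put
\[N_\pm=\{r_\pm\}\cup W_\pm\cup(Z'\times\{\pm\}),\qquad N=N_+\cup N_-.\]
The set $N$ is countably infinite and does not depend on $t$, so we may identify it with $\N$. Let $m$ be the probability with mass $1/4$ at each of $r_+,r_-$ and mass $1/12$ at each point of $W$.

Call $u\in\ell^1(N)$ a \emph{perturbation} if $u(N_+)=u(N_-)=0$. It determines $\check u\in\ell^1(Z)$ by
\[\check u(i)=w(i)u(i)\quad(i\in W),\qquad\check u(z)=u(z,+)-u(z,-)\quad(z\in Z').\]
Conversely, for $d\in\ell^1(Z)$ let $\hat d$ be the perturbation with $\hat d(i)=w(i)d(i)$ on $W$ and $\hat d(z,\pm)=\max\{\pm d(z),0\}$ for $z\in Z'$. If $u=\hat d$, then $\check u=d$. For $z\in Z'$ we also use the perturbation
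\[h_z=\delta_{(z,+)}+\delta_{(z,-)}-\delta_{r_+}-\delta_{r_-},\]
for which $\check h_z=0$.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let
\[\cO_t=\{0\}\cup\{\hat v\mid v\in\cL_t\}\cup\{h_z\mid z\in Z_s,\ \emptyset\ne s\in t\}.\]
These are integer vectors of bounded norm. Fix $0<\eta\le1/12$ such that $\eta\|u\|_1\le1/12$ for all $t$ and $u\in\cO_t$. Each $m+\eta u$ is then a probability. For $b\in\N^\N$ put
\[u_b=\hat d_b+23\sum_{k\ge1}2^{-k}\sum_{z\in Z_{b|k}}h_z.\]
This perturbation equals $1$ on $W$, is nonnegative outside $\{r_+,r_-\}$, and satisfies $\check u_b=d_b$. Its norm does not depend on $b$. Let $\varepsilon=\eta/\|u_b\|_1\le1/72$. Then $\mu_b=m+\varepsilon u_b$ is a probability. Define
\[\nu(E)=(\tfrac1{12}+\varepsilon)\,|E\cap W|,\qquad g_t(E)=\max\Big\{\nu(E),\ m(E)+\eta\sup_{u\in\cO_t}u(E)\Big\}.\]
Note that $\nu\le\mu_b$. As a supremum of measures of mass at most one, $g_t$ takes values in $[0,1]$, is monotone and continuous from below, and vanishes at $\emptyset$. The vectors $u$ come from a fixed countable set, each has finite support, and $u\in\cO_t$ is a Borel condition on $t$. So $g_t(E)$ is Borel in $(t,E)$.

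\smallskip
(1) Let $b$ be a branch of $t$. We show that $\mu_b(E)\le g_t(E)$ for every $E\subseteq N$. Since $\nu\le\mu_b$, it will follow that $g_t$ is the upper probability of $\{\mu_b\}\cup\{m+\eta u\mid u\in\cO_t\}$.

If $u(E)>0$ for some $u\in\cO_t$, then $u(E)\ge1$, and $\mu_b(E)\le m(E)+\eta\le g_t(E)$. So assume that
\begin{equation}\label{eq:tight}
u(E)\le0\quad\text{for all }u\in\cO_t.
\end{equation}
If $E$ contains both $r_+$ and $r_-$, then $u_b(E)=-u_b(N\setminus E)\le0$, and $\mu_b(E)\le m(E)\le g_t(E)$. If $E$ contains neither, then \eqref{eq:tight} for the vectors $h_z$ shows that $E$ misses $(z,\pm)$ whenever $z\in Z_{b|k}$ and $k\ge1$. In that case $\mu_b(E)=\nu(E)$.

In the remaining case there is a sign $\sigma$ with $r_\sigma\notin E$ and $r_{-\sigma}\in E$. Put
\begin{align*}
A&=\{z\in Z'\mid(z,\sigma)\in E\}\cup(W_\sigma\cap E)\cup(W_{-\sigma}\setminus E),\\
A'&=\{z\in Z'\mid(z,-\sigma)\notin E\}.
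\end{align*}
Since $h_z(E)=1_A(z)-1_{A'}(z)$, condition \eqref{eq:tight} gives $A\cap Z_s\subseteq A'$ for $\emptyset\ne s\in t$. Hence every perturbation $u$ that vanishes over the blocks outside $t$ satisfies
\begin{equation}\label{eq:value}
u(E)=u(E\cap N_\sigma)-u(N_{-\sigma}\setminus E)=\sigma\check u(A)-\sum_{z\in A'\setminus A}u(z,-\sigma).
\end{equation}
Let $D$ be the set of $k\ge1$ such that $Z_{b|k}$ meets $A'\setminus A$. If $v\in\cL_t$ is supported in $\bigcup_{k\notin D}Z_{b|k}$, then \eqref{eq:tight} and \eqref{eq:value} give $\sigma v(A)=\hat v(E)\le0$. The same holds for $-v$, so $v(A)=0$ and Lemma \ref{lem:hide} applies. Moreover $u_b(z,-\sigma)\ge23\cdot2^{-k}$ for $z\in Z_{b|k}$ and $k\ge1$. By \eqref{eq:value},
\[u_b(E)\le|d_b(A)|-23\sum_{k\in D}2^{-k}\le0,\]
and again $\mu_b(E)\le m(E)\le g_t(E)$.

\smallskip
(2) Suppose that $\cP^*$ agrees with $g_t$ on finite sets. Since $g_t(W)\ge\nu(W)>1/2$, some $\mu\in\cP$ has $\mu(W)>1/2$. By countable additivity of $\mu$ and monotonicity of $g_t$, we have $\mu\le g_t$ on all subsets of $N$. For $A\subseteq Z$ let
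\[E_A=\{r_-\}\cup(W_+\cap A)\cup(W_-\setminus A)\cup((Z'\cap A)\times\{+\})\cup((Z'\setminus A)\times\{-\}).\]
Every perturbation $u$ satisfies $u(E_A)=\check u(A)=-u(N\setminus E_A)$.

Let $A$ be empty or one of the sets $G_{s,i}$. Then $\check u(A)=0$ for all $u\in\cO_t$. Also $\nu\le m$ on every set that contains $r_+$ or $r_-$, because $6\varepsilon\le1/4$. So $g_t$ agrees with $m$ on both $E_A$ and its complement, and therefore $\mu(E_A)=m(E_A)$.

Since $E_\emptyset=N_-$, this shows that $u=\mu-m$ is a perturbation, and then that $\check u$ is balanced. It vanishes on the blocks outside $t$, because $g_t$ vanishes on the points over those blocks. Finally, $\sum_iw(i)\check u(i)=\mu(W)-1/2>0$. By Lemma \ref{lem:flow}, $t$ has a branch.

\smallskip
For the last assertion, $g\in\mathcal U$ iff there is a sequence of probabilities $\mu_n$ on $\N$ with $g=\sup_n\mu_n$ on the countable algebra $\mathcal F$. So $\mathcal U$ is analytic. Its preimage under the Borel map $t\mapsto g_t|_{\mathcal F}$ is the set of trees with a branch.
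\end{proof}

A \emph{pattern} is a sequence $(E_n,p_n)_{n\in\N}$ in $2^\N\times[0,1]$. It \emph{occurs} in a set function $g$ if $g(E_n)=p_n$ for all $n$. The conditions of Theorem \ref{thm:AL}, their versions for countable covers, and continuity from below can each be stated by forbidding a Borel set of patterns.

\begin{cor}\label{cor:patterns}
Let $\mathcal C$ be an analytic set of patterns, none of which occurs in an element of $\Delta^*\N$. Then there is a supremum $g$ of finitely additive probabilities on $2^\N$, continuous from below, such that no pattern of $\mathcal C$ occurs in $g$ and $g\notin\Delta^*\N$.
\end{cor}

\begin{proof}
Add to $\mathcal C$ the patterns that exhibit a violation of the conditions in Theorem \ref{thm:AL}. The set of trees $t$ such that some pattern of $\mathcal C$ occurs in $g_t$ is analytic, and contains only well-founded trees. It cannot contain all of them. Take $g=g_t$ for a well-founded tree that it omits.
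\end{proof}

\section{Modal logic over measurable spaces}

\subsection{Formulas and their semantics}

Fix a polynomial functor $T$. Formulas are sorted by its ingredients, and all thresholds $p,q$ are rationals in $[0,1]$.

\begin{defi}
The set $\Form_S$ contains $\bot$ and is closed under $\to$. Each subset of a constant $M$ is a formula of sort $M$. For a definite edge $S\overset{\kappa}{\rightsquigarrow}S'$ and $\varphi\in\Form_{S'}$, we have $[\kappa]\varphi\in\Form_S$. A \emph{term} for an ingredient $FS$ is a list $f=(\varphi_1,\dots,\varphi_n)$ of formulas of sort $S$, with $n\ge1$, and with $n=1$ unless $F=\Delta_E$. For each term $f$, both $\up{\ge p}f$ and $\up{\le p}f$ are in $\Form_{FS}$.

In a coalgebra $\alpha:X\to TX$, a formula of sort $S$ denotes a measurable set $\class\varphi\subseteq SX$. The connectives are classical, a subset of $M$ denotes itself, and
\begin{gather*}
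\class{[\pr_j]\varphi}=\pi_j^{-1}\class\varphi,\qquad\class{[\sig]\varphi}=\alpha^{-1}\class\varphi,\\
\class{[\inc_j]\varphi}=in_j\class\varphi\cup in_{3-j}(S_{3-j}X).
\end{gather*}
A term denotes the gamble $\class f=\frac1n\sum_i1_{\class{\varphi_i}}$. An element $g\in FSX$ satisfies $\up{\ge p}f$ if $g(\class f)\ge p$, and it satisfies $\up{\le p}f$ if $g(\class f)\le p$.
\end{defi}

The formula $[(p,q)]\varphi$ of \cite{GV} is $\up{\ge p}\varphi\land\up{\le1-q}\neg\varphi$ in this notation. A \emph{sequent} of sort $S$ is a pair $(\Gamma,\varphi)$ with $\Gamma\cup\{\varphi\}\subseteq\Form_S$. It is \emph{valid}, written $\Gamma\models_S\varphi$, if in every coalgebra each element of $SX$ that satisfies $\Gamma$ satisfies $\varphi$.

The \emph{description} $\des(a)$ of $a\in SX$ is the set of formulas that $a$ satisfies, and $\Des_S$ is the set of all descriptions of sort $S$ in all coalgebras. It is a subset of the compact metrizable space $V_S\subseteq2^{\Form_S}$ of \emph{valuations}, that is, maximal propositionally consistent sets. A valuation is specified by assigning truth values to the formulas other than $\bot$ and implications.

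Coalgebra morphisms preserve descriptions, by the usual induction on formulas \cite{MV,GV}. So any countably many descriptions are realized together in a disjoint union of coalgebras. Since the constants are nonempty, there is a one-point coalgebra, and each $\Des_S$ is nonempty.

\begin{lem}\label{lem:lift}
If $S$ reaches $S'$, there is a continuous injection $\lambda:V_{S'}\to V_S$ with $\lambda^{-1}(\Des_S)=\Des_{S'}$.
\end{lem}

\begin{proof}
It suffices to treat one edge. For a definite edge $\kappa$, put $[\kappa]\varphi\in\lambda(y)$ iff $\varphi\in y$. For a product, evaluate the formulas about the other factor according to a fixed description. For a coproduct, make all the formulas $[\inc_j]\psi$ about the other summand true. If $\lambda(y)$ is a description, so is $y$. Conversely, a point with description $y$ yields one with description $\lambda(y)$ by pairing, by injecting, or by adding a new state that has it as successor.

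For an edge $FS'\rightsquigarrow S'$, let $\lambda(y)$ give to each term the proportion of its entries that belong to $y$. If $y=\des(a)$, then $\lambda(y)$ is the description of the point mass at $a$. Conversely, let $\lambda(y)=\des(\cP^*)$. Since $\up{\le0}\neg\varphi\in\lambda(y)$ for $\varphi\in y$, every $\mu\in\cP$ gives probability one to $\bigcap_{\varphi\in y}\class\varphi$. So this set is nonempty.
\end{proof}

\begin{lem}\label{lem:notclosed}
If $S$ is numerical, then $\Des_S$ is not closed in $V_S$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:lift} we may assume that $S=FS'$ with $S'$ not trivial. Coproducts, and constants with two or more points, have at least two descriptions. By the same lemma, so does $S'$. Hence some coalgebra has points $a\in\class\varphi$ and $a'\notin\class\varphi$ for some $\varphi\in\Form_{S'}$. The set
\[\{\neg\up{\le0}\varphi\}\cup\{\up{\le1/n}\varphi\mid n\ge1\}\]
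is not satisfiable. Each finite subset is satisfied by $p\delta_a+(1-p)\delta_{a'}$ for small $p>0$, or, if $F=\Delta_{Ps}$, by the maximum of this measure and $\delta_{a'}$. Thus $\Des_S$ is not compact.
\end{proof}

\subsection{Axioms and deduction systems}

The part of the deduction systems that does not concern uncertainty is taken from \cite{G10,GV}.

\begin{defi}
The \emph{basic axioms} are:
\begin{enumerate}
\item the propositional tautologies of each sort;
\item for a constant $M$, the formulas $\bigvee_{c\in M}\{c\}$, $\{c\}\to A$ for $c\in A$, and $\{c\}\to\neg A$ for $c\notin A$;
\item $\neg[\kappa]\varphi\to[\kappa]\neg\varphi$ for each definite edge $\kappa$;
\item $\neg[\pr_j]\bot$, $\neg[\sig]\bot$ and $\neg[\inc_1]\bot\leftrightarrow[\inc_2]\bot$.
\end{enumerate}
The \emph{basic rules} are:
\begin{itemize}
\item \emph{Assumption:} $\Gamma\vdash_S\varphi$ if $\varphi\in\Gamma$ or $\varphi$ is a basic axiom.
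\item \emph{Modus ponens:} $\{\varphi,\varphi\to\psi\}\vdash_S\psi$.
\item \emph{Cut:} if $\Gamma\vdash_S\psi$ for all $\psi\in\Theta$, and $\Theta\vdash_S\varphi$, then $\Gamma\vdash_S\varphi$.
\item \emph{Deduction:} if $\Gamma\cup\{\varphi\}\vdash_S\psi$, then $\Gamma\vdash_S\varphi\to\psi$.
\item \emph{Definite box:} for a definite edge $S\overset{\kappa}{\rightsquigarrow}S'$, if $\Gamma\vdash_{S'}\varphi$, then $[\kappa]\Gamma\vdash_S[\kappa]\varphi$.
\end{itemize}
\end{defi}

For the uncertainty functors we allow a very general kind of rule.

\begin{defi}\label{def:calculus}
Fix countably many propositional variables. A \emph{one-step rule} for $F$ consists of a finite or infinite sequence of \emph{side conditions} $(\Gamma_n,\psi_n)$ and a \emph{conclusion} $(\Theta,\chi)$. Here $\Gamma_n\cup\{\psi_n\}$ is a set of propositional formulas, and $\Theta\cup\{\chi\}$ is a set of Boolean combinations of expressions $\up{\ge p}f$ and $\up{\le p}f$, where the entries of the terms $f$ are propositional formulas. All these sets may be infinite. After a substitution of formulas of sort $S$ for the variables, the rule reads:
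\[\text{if }\Gamma_n\vdash_S\psi_n\text{ for all }n,\text{ then }\Theta\vdash_{FS}\chi.\]
The rule is \emph{sound} if, whenever the variables are assigned measurable subsets of a space $X$ so that $\bigcap\Gamma_n\subseteq\psi_n$ for all $n$, every $g\in FX$ that satisfies $\Theta$ satisfies $\chi$.

A \emph{calculus} for $T$ is given by choosing, for each ingredient $FS$, a set of sound one-step rules for $F$ and a set of valid sequents of sort $FS$. Its relations $\vdash_S$ are the least ones that contain these sequents and are closed under these rules and the basic rules. The calculus is \emph{analytic} if all the chosen sets are analytic, where sets of formulas are regarded as points of Cantor spaces. It is \emph{strongly complete} if $\Gamma\models_S\varphi$ implies $\Gamma\vdash_S\varphi$ at every sort.
\end{defi}

By induction on derivations, every calculus derives only valid sequents.

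\begin{defi}
The \emph{standard calculus} $D_T$ has the following rules at each ingredient $FS$.
\begin{itemize}
\item \emph{Finite rules:} all the sound one-step rules of the form ``if $\vdash_S\psi$, then $\vdash_{FS}\chi$''.
\item \emph{Archimedean rules:} $\{\up{\ge q}f\mid q<p\}\vdash_{FS}\up{\ge p}f$ and $\{\up{\le q}f\mid q>p\}\vdash_{FS}\up{\le p}f$.
\item \emph{Continuity rule:} if $\Gamma\vdash_S\bot$, then
\[\{\up{\le p}(f\land\neg{\textstyle\bigwedge}\Gamma_0)\mid\Gamma_0\subseteq\Gamma\text{ finite}\}\vdash_{FS}\up{\le p}f,\]
where the conjunction with a term is taken in each entry.
\end{itemize}
\end{defi}

\begin{obs}\label{obs:rules}
Taking all the sound finitary one-step rules is a standard device \cite{Schr}. They include the cover rules and the modal axioms for uncertainty of \cite{GV}. By functoriality, the soundness of such a rule need only be checked on the finite set of truth assignments to its variables that satisfy $\psi$. The continuity rule is a variant of Goldblatt's countable additivity rule, and it is sound by monotone convergence. Its instances are a Borel image of the set of triples $(\Gamma,f,p)$, and the other rules form a countable set. So $D_T$ is analytic.
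\end{obs}

\subsection{Incompleteness for wild functors}

\begin{thm}\label{thm:wild}
If $T$ is wild, then every analytic set is the preimage of $\Des_{\Id}$ under a Borel map, and no analytic calculus for $T$ is strongly complete.
\end{thm}

\begin{proof}
Take an ingredient $\Delta^*S$ with $S$ numerical. By Lemma \ref{lem:notclosed} there are distinct $y_n\in\Des_S$ that converge to a valuation $y_\infty\notin\Des_S$. For $\varphi\in\Form_S$, the set $E(\varphi)=\{n\mid\varphi\in y_n\}$ is finite or cofinite. We note that
\begin{equation}\label{eq:isolate}
\text{every valuation }y\ne y_\infty\text{ contains some }\varphi\text{ with }E(\varphi)=\{n\mid y_n=y\}.
\end{equation}
Indeed, a formula in $y\setminus y_\infty$ belongs to finitely many $y_n$, and further conjuncts from $y$ exclude those different from $y$. In particular, every member of $\mathcal F$ has the form $E(\varphi)$.

For a tree $t$, let $x_t\in V_{\Delta^*S}$ contain $\up{\ge p}\varphi$ iff $g_t(E(\varphi))\ge p$, and $\up{\le p}\varphi$ iff $g_t(E(\varphi))\le p$. The map $t\mapsto x_t$ is Borel. We claim that $x_t$ is a description iff $t$ has a branch.

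If $t$ has a branch, choose a coalgebra with points $a_n\in SX$ such that $\des(a_n)=y_n$. The image of $g_t\in\Delta^*\N$ under $n\mapsto a_n$ has description $x_t$. Conversely, suppose that $x_t=\des(\cP^*)$ in some coalgebra, so that $\cP^*(\class\varphi)=g_t(E(\varphi))$ for all $\varphi$. Let $X_n\subseteq SX$ be the measurable set of points with description $y_n$. No point has description $y_\infty$. By \eqref{eq:isolate}, the complement of $\bigcup_nX_n$ is therefore covered by countably many sets $\class\varphi$ with $E(\varphi)=\emptyset$, and it is null for every $\mu\in\cP$. The probabilities $n\mapsto\mu(X_n)$, for $\mu\in\cP$, then have supremum $g_t$ on $\mathcal F$. By Theorem \ref{thm:hard}, $t$ has a branch.

The claim and Lemma \ref{lem:lift} prove the assertion about $\Des_{\Id}$.

Now consider an analytic calculus, with rules $R$ and sequents $Q$ at $\Delta^*S$. Call a tree $t$ \emph{refuted} if one of the following holds:
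\begin{itemize}
\item there is $(\Theta,\chi)\in Q$ with $\Theta\subseteq x_t$ and $\chi\notin x_t$;
\item there are a rule in $R$ and an assignment of subsets of $\N$ to the variables under which the side conditions hold in $\N$, while $g_t$ satisfies $\Theta$ and not $\chi$.
\end{itemize}
Since $\N$ is countable, the truth of the side conditions is a Borel property of the rule and the assignment. Hence the set of refuted trees is analytic. A tree with a branch is not refuted, because the sequents are valid and the rules are sound. It follows that some well-founded tree $t$ is not refuted.

For this $t$, every derivable sequent $\Theta\vdash_{\Delta^*S}\chi$ with $\Theta\subseteq x_t$ has $\chi\in x_t$. We check this by induction on derivations. The basic rules with a conclusion of this sort preserve the property, since $x_t$ is a valuation. The sequents in $Q$ have it, since $t$ is not refuted. Suppose that a rule of $R$ is applied with a substitution. Its side conditions are derivable, so they are valid and hold at each $y_n$. They therefore hold in $\N$ when a variable replaced by $\varphi$ is assigned the set $E(\varphi)$. As $t$ is not refuted, the conclusion has the property.

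Thus $x_t\not\vdash_{\Delta^*S}\bot$. On the other hand $x_t\models_{\Delta^*S}\bot$, because $t$ is well-founded.
\end{proof}

\section{Canonical coalgebras and completeness}

In this section $\vdash$ refers to $D_T$. We follow the canonical construction of \cite{MV,G10,GV}, and, as in \cite{KMP,G14}, we use only countably many instances of the infinitary rules. The main task is to extend the functions defined by a theory from formulas to all measurable sets, in a way that depends measurably on the theory.

Let $K_S\subseteq V_S$ be the compact set of valuations that contain every $\varphi$ with $\vdash_S\varphi$. Its clopen sets are the sets $|\varphi|=\{x\in K_S\mid\varphi\in x\}$, and $|\varphi|=K_S$ iff $\vdash_S\varphi$. For a set of formulas, put $|\Gamma|=\bigcap_{\varphi\in\Gamma}|\varphi|$. A term defines a continuous gamble on $K_S$, which we denote by the same letter.

\begin{defi}
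The families $\cI_S$ are the least families of sets of formulas such that:
\begin{itemize}
\item[(I1)] $\{\up{\ge q}f\mid q<p\}\cup\{\neg\up{\ge p}f\}$ and $\{\up{\le q}f\mid q>p\}\cup\{\neg\up{\le p}f\}$ are in $\cI_{FS}$;
\item[(I2)] if $\Gamma\in\cI_S$, then $\{\up{\le p}(f\land\neg\bigwedge\Gamma_0)\mid\Gamma_0\subseteq\Gamma\text{ finite}\}\cup\{\neg\up{\le p}f\}$ is in $\cI_{FS}$;
\item[(I3)] if $S\overset{\kappa}{\rightsquigarrow}S'$ is definite and $\Gamma\in\cI_{S'}$, then $[\kappa]\Gamma\cup\{\neg[\kappa]\bot\}$ is in $\cI_S$.
\end{itemize}
We put $Y_S=K_S\setminus\bigcup_{\Gamma\in\cI_S}|\Gamma|$.
\end{defi}

Each $\cI_S$ is countable, and its members are inconsistent, that is, they derive $\bot$. So $Y_S$ is a $G_\delta$ set that contains $\Des_S$. We give it its Borel $\sigma$-algebra.

\begin{lem}\label{lem:lind}
Every consistent subset of $\Form_S$ is contained in an element of $Y_S$.
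\end{lem}

\begin{proof}
Let $\Theta$ be consistent. For each $\varphi$, one of $\Theta\cup\{\varphi\}$ and $\Theta\cup\{\neg\varphi\}$ is consistent. For each $\Gamma\in\cI_S$, the set $\Theta\cup\{\neg\gamma\}$ is consistent for some $\gamma\in\Gamma$. Otherwise $\Theta$ would derive all of $\Gamma$, and hence $\bot$ by cut. Go through the formulas and the members of $\cI_S$ in a single sequence, adding one formula at each step. The union decides every formula, its finite subsets are consistent, and it includes no $\Gamma\in\cI_S$. So it belongs to $Y_S$.
\end{proof}

\begin{lem}\label{lem:compact}
If $S$ is not numerical, then $Y_S=K_S$.
\end{lem}

\begin{proof}
Every formula of a trivial sort is provable or refutable. This follows by induction on formulas, using the axioms for one-point constants, the definite box rule with the axioms $\neg[\kappa]\bot$, and finite rules whose side condition has a single satisfying assignment. So for a trivial sort $S'$ the set $K_{S'}$ has one point, and $K_{S'}=\Des_{S'}=Y_{S'}$.

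We show that $|\Gamma|=\emptyset$ for all non-numerical $S$ and $\Gamma\in\cI_S$, by induction on the construction of $\Gamma$. In cases (I1) and (I2), $S$ has the form $FS'$, so it is trivial. In case (I3), $\Gamma=[\kappa]\Gamma'\cup\{\neg[\kappa]\bot\}$, where the sort of $\Gamma'$ is not numerical and so $|\Gamma'|=\emptyset$. By compactness, some finite $\Gamma_0\subseteq\Gamma'$ is inconsistent. Then $\vdash_S\bigwedge[\kappa]\Gamma_0\to[\kappa]\bot$, and $|\Gamma|=\emptyset$.
\end{proof}

For $x\in Y_{FS}$ and a term $f$, define $e_x(f)=\sup\{p\mid\up{\ge p}f\in x\}$.

\begin{lem}\label{lem:ex}
Let $x\in Y_{FS}$.
\begin{enumerate}
\item $\up{\ge p}f\in x$ iff $e_x(f)\ge p$, and $\up{\le p}f\in x$ iff $e_x(f)\le p$. In particular, $e_x(f)$ is continuous in $x$.
\item For each finite partition $\Pi$ of $K_S$ into nonempty clopen sets, some $g\in F\Pi$ agrees with $e_x$ on all the terms whose entries define unions of cells.
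\item For $\Gamma\in\cI_S$, $e_x(f)$ is the supremum of $e_x(f\land\neg\bigwedge\Gamma_0)$ over the finite $\Gamma_0\subseteq\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The finite rules give $\up{\ge0}f$ and $\up{\ge p}f\lor\up{\le p}f$. For $q<p$ they give $\up{\ge p}f\to\up{\ge q}f\land\neg\up{\le q}f$. The implications from left to right follow. If $e_x(f)\ge p$, then $\up{\ge q}f\in x$ for all $q<p$. If $e_x(f)\le p$, then $\up{\le q}f\in x$ for all $q>p$. Now use (I1).

(2) Let $\chi\in x$ be a conjunction of finitely many bounds on such terms. List the entries of these terms together with formulas that define the cells. Let $\psi$ be the propositional formula whose satisfying assignments are the patterns of truth values that this list takes on $K_S$. These assignments correspond bijectively to the cells, and the instance of $\psi$ on the list is provable. If no $g\in F\Pi$ satisfied $\chi$, a finite rule would give $\vdash_{FS}\neg\chi$ by Observation \ref{obs:rules}, which is impossible. By (1), members of $F\Pi$ therefore approximate $e_x$ arbitrarily well on any finite set of these terms. Since $F\Pi$ is compact, one of them agrees with $e_x$ on all.

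(3) One inequality is monotonicity, which follows from (2). The other follows from (1) and (I2).
\end{proof}

In the next theorem, the use of a $G_\delta$ embedding to obtain countably additive measures from an upper expectation follows Delbaen \cite{Del}. The random sets used for plausibility measures are those of Choquet \cite{Cho}.

\begin{thm}\label{thm:rho}
Let $FS$ be an ingredient, and suppose that $F\ne\Delta^*$ or $Y_S=K_S$. Then there is a measurable map $\rho:Y_{FS}\to F(Y_S)$ with $\rho(x)(f)=e_x(f)$ for every term $f$.
\end{thm}

\begin{proof}
\emph{The functors $\Delta$, $\Delta^*$ and $\Delta_E$.} Let $P$ be the compact metrizable space of Borel probabilities on $K_S$. Those that are concentrated on $Y_S$ form the $G_\delta$ set
\[P'=\bigcap_{\Gamma\in\cI_S}\ \bigcap_{n\ge1}\{\mu\in P\mid\mu(|\Gamma|)<1/n\}.\]
Let $C_x$ be the compact convex set of all $\mu\in P$ with $\int f\,d\mu\le e_x(f)$ for every term $f$. Fix a term $f$. By Lemma \ref{lem:ex}(2), any finitely many of the inequalities that define $C_x$ are satisfied by some $\mu\in P$ with $\int f\,d\mu=e_x(f)$. By compactness,
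\begin{equation}\label{eq:max}
e_x(f)=\max_{\mu\in C_x}\int f\,d\mu.
\end{equation}
The relation $\mu\in C_x$ is closed in $Y_{FS}\times P$, so $x\mapsto C_x$ is a Borel map into $\cH(P)$.

We claim that $C_x\cap P'$ is dense in $C_x$. If $F=\Delta^*$, then $P'=P$ by hypothesis. If $F=\Delta$, then $C_x$ has a single element, and Lemma \ref{lem:ex}(3) for $f=\top$ shows that it is in $P'$.

Let $F=\Delta_E$. By Baire's theorem it is enough to show that each set $O=\{\mu\in C_x\mid\mu(|\Gamma|)<1/n\}$, which is convex and relatively open, is dense in $C_x$. Given a term $f$ and $0<\varepsilon<1/n$, append copies of $\top$ to $f$ to obtain a term $f'$ that defines $(1+f)/2$. By Lemma \ref{lem:ex}(3) and \eqref{eq:max}, there are a finite $\Gamma_0\subseteq\Gamma$ and $\mu\in C_x$ with
\[\int_{K_S\setminus|\Gamma_0|}f'\,d\mu>e_x(f')-\varepsilon/2.\]
Since $f'\ge1/2$ and $\int f'\,d\mu\le e_x(f')$, we get $\mu(|\Gamma_0|)<\varepsilon$, so $\mu\in O$. Since $e_x(f')=(1+e_x(f))/2$, we also get $\int f\,d\mu>e_x(f)-\varepsilon$. Thus each term has the same supremum over $O$ as over $C_x$. Terms are uniformly dense in the continuous functions from $K_S$ to $[0,1]$, so the Hahn--Banach theorem gives $\overline O=C_x$. This proves the claim.

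Apply Lemma \ref{lem:select} to $P'\subseteq P$, and put $\rho(x)=\{\xi_n(C_x)\mid n\in\N\}^*$, regarding these measures as probabilities on $Y_S$. This is measurable in $x$. It agrees with $e_x$ on terms by density and \eqref{eq:max}.

\smallskip
\emph{The functor $\Delta_{Pl}$.} By M\"obius inversion, a plausibility measure on a finite set $\Pi$ has the form $U\mapsto\Pr(C\cap U\ne\emptyset)$ for a unique distribution of a nonempty random set $C\subseteq\Pi$ \cite{Sha}. The distributions supplied by Lemma \ref{lem:ex}(2) are compatible under refinement, by uniqueness. Since $\cH(K_S)$ is the inverse limit of the finite spaces $\cH(\Pi)$, they define a probability $Q_x$ on $\cH(K_S)$ with
\[Q_x\{C\mid C\cap|\varphi|\ne\emptyset\}=e_x(\varphi).\]
Its value on a clopen set is a fixed linear combination of values of $e_x$, so $Q_x$ depends continuously on $x$.

By Lemma \ref{lem:ex}(3), for each $\varphi$ and $\Gamma\in\cI_S$, almost every $C$ that meets $|\varphi|$ also meets $|\varphi|\setminus|\Gamma|$. By Baire's theorem, $Q_x$ is concentrated on $\cH_{Y_S}$. With the maps $\xi_n$ of Lemma \ref{lem:select} for $Y_S\subseteq K_S$, define
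\[\rho(x)(B)=Q_x\{C\mid\xi_n(C)\in B\text{ for some }n\}.\]
This is measurable in $x$ and extends $e_x$. It satisfies the inequalities for plausibility measures, because their right-hand side is the probability that $\{\xi_n(C)\mid n\in\N\}$ meets every $U_i$. Finally, given $B$, select the first $\xi_n(C)$ that lies in $B$, or $\xi_0(C)$ if there is none. The law of this point is a probability below $\rho(x)$ that agrees with it on $B$. So $\rho(x)$ is an upper probability.

\smallskip
\emph{The functor $\Delta_{Ps}$.} For rational $0\le q<1$ let
\[C_{x,q}=K_S\setminus\bigcup\{|\varphi|\mid e_x(\varphi)\le q\}.\]
By compactness and Lemma \ref{lem:ex}(2), $C_{x,q}$ meets $|\varphi|$ iff $e_x(\varphi)>q$. So $C_{x,q}$ is nonempty and is a Borel function of $x$. It belongs to $\cH_{Y_S}$ by Lemma \ref{lem:ex}(3) and Baire's theorem. Define, with $\sup\emptyset=0$,
\[\rho(x)(B)=\sup\{q\mid\xi_n(C_{x,q})\in B\text{ for some }n\}.\]
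This is measurable in $x$, extends $e_x$, and takes unions to maxima. To see that it is an upper probability, let $y_0=\xi_n(C_{x,q_0})$. Choose rationals $q_0<q_1<\cdots$ that converge to $1$, and let $y_k=\xi_0(C_{x,q_k})$ for $k\ge1$. The probability
\[\mu=q_0\delta_{y_0}+\sum_{k\ge1}(q_k-q_{k-1})\delta_{y_k}\]
satisfies $\mu(B)\le\sup\{q_k\mid y_k\in B\}\le\rho(x)(B)$ for all $B$, and $\mu(B)\ge q_0$ when $y_0\in B$. So $\rho(x)$ is the supremum of these probabilities.
\end{proof}

\begin{thm}[Completeness]\label{thm:tame}
If $T$ is tame, then $D_T$ is strongly complete and $\Des_S=Y_S$ for every ingredient $S$. Moreover, $Y_{\Id}$ carries a coalgebra in which each point is its own description.
\end{thm}

\begin{proof}
Let $S\overset{\kappa}{\rightsquigarrow}S'$ be definite, and let $x\in Y_S$ contain $\neg[\kappa]\bot$. The set $[\kappa]^-x=\{\varphi\mid[\kappa]\varphi\in x\}$ omits $\bot$. By the definite box rule, it contains the provable formulas and is closed under modus ponens. By the third basic axiom, it decides every formula. So it lies in $K_{S'}$, and by (I3) in $Y_{S'}$. It depends continuously on $x$.

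Define measurable maps $r_S:Y_S\to S(Y_{\Id})$ by recursion on $S$:
\begin{itemize}
\item $r_{\Id}$ is the identity, and $r_M(x)$ is the unique $c$ with $\{c\}\in x$;
\item $r_{S_1\times S_2}(x)=(r_{S_1}([\pr_1]^-x),r_{S_2}([\pr_2]^-x))$;
\item $r_{S_1+S_2}(x)=in_j(r_{S_j}([\inc_j]^-x))$, for the unique $j$ with $\neg[\inc_j]\bot\in x$;
\item $r_{FS}=F(r_S)\circ\rho$.
\end{itemize}
The maps $\rho$ exist by Theorem \ref{thm:rho}, whose hypothesis holds by tameness and Lemma \ref{lem:compact}. The \emph{canonical coalgebra} is $Y_{\Id}$ with $\alpha(x)=r_T([\sig]^-x)$.

By induction on $\varphi$, for all sorts at once, $r_S(x)\in\class\varphi$ iff $\varphi\in x$. The cases of constants, connectives and definite edges follow from the definitions and the basic axioms. For a term $f$, the induction hypothesis gives
\[r_{FS}(x)(\class f)=\rho(x)(\class f\circ r_S)=\rho(x)(f)=e_x(f),\]
and Lemma \ref{lem:ex}(1) settles the formulas $\up{\ge p}f$ and $\up{\le p}f$.

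Hence $\des(r_S(x))=x$ for all $x\in Y_S$. If $\Gamma\not\vdash_S\varphi$, then $\Gamma\cup\{\neg\varphi\}$ is consistent. By Lemma \ref{lem:lind} it is contained in a description, so $\Gamma\not\models_S\varphi$.
\end{proof}

\begin{thm}[Dichotomy]\label{thm:dichotomy}
For a polynomial functor $T$ with nonempty finite constants, and the language with rational thresholds, the following are equivalent:
\begin{enumerate}
\item $T$ is tame;
\item $D_T$ is strongly complete;
\item some analytic calculus for $T$ is strongly complete;
\item some coalgebra on a standard Borel space realizes each description of sort $\Id$ exactly once;
\item $\Des_{\Id}$ is a Borel set.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:tame}, (1) implies (2) and (4). Since $D_T$ is analytic, (2) implies (3). An injective Borel image of a standard Borel space is Borel \cite[15.1]{Kec}, so (4) implies (5). By Theorem \ref{thm:wild}, each of (3) and (5) implies (1).
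\end{proof}

In particular, for $T=\Delta^*(\Id\times M)$ with $|M|\ge2$, no standard Borel type space contains exactly one type for each description. Such a space does exist if $\Delta^*$ is replaced by any of the other four uncertainty functors.

\section{Upper expectations as auxiliary formulas}

Theorem \ref{thm:wild} concerns calculi that stay within the language of $T$. In this section we assume that the only uncertainty functors in $T$ are $\Delta$ and $\Delta^*$, and we show that a small extension of the language is enough.

For an ingredient $S$, let $S^E$ be the result of replacing every $\Delta^*$ by $\Delta_E$. The functor $T^E$ is tame, and each formula of sort $S$ is also a formula of sort $S^E$. Restricting upper expectations to events turns a $T^E$-coalgebra into a $T$-coalgebra, and preserves the truth of the formulas for $T$. In the other direction we have to choose sets of measures measurably, and they must be concentrated on descriptions for which the choice can be continued. For this we use a form of Moschovakis's theorem on monotone inductive definitions \cite[Section 7C]{Mos}, whose short proof we include.

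\begin{lem}\label{lem:gfp}
Let $\Phi$ be a monotone operator on the subsets of a Polish space $V$. Suppose that $\{(y,x)\mid x\in\Phi(B_y)\}$ is analytic whenever $Y$ is Polish and $B\subseteq Y\times V$ is analytic. Then there is an analytic set $A\subseteq\Phi(A)$ that contains every set $B$ with $B\subseteq\Phi(B)$.
\end{lem}

\begin{proof}
Let $G\subseteq2^\N\times2^\N\times V$ be a coanalytic set that is universal for the coanalytic subsets of $2^\N\times V$. Take a coanalytic rank on $G$, extended by $\infty$ outside $G$, so that the relation $\operatorname{rk}(u)<\operatorname{rk}(v)$ is coanalytic \cite[Section 34]{Kec}. Put
\[B_{e,x}=\{x'\mid\operatorname{rk}(e,e,x')\ge\operatorname{rk}(e,e,x)\}.\]
The set $\{(e,x)\mid x\notin\Phi(B_{e,x})\}$ is coanalytic, so it is the section of $G$ at some $e_0$. Let $A=\{x\mid(e_0,e_0,x)\notin G\}$. Then $A$ is analytic, and $x\in A$ iff $x\in\Phi(B_{e_0,x})$.

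For $x\in A$ we have $B_{e_0,x}=A$, so $A\subseteq\Phi(A)$. Suppose that $B\subseteq\Phi(B)$ and that $B\setminus A$ is nonempty. Choose $x$ in it with $\operatorname{rk}(e_0,e_0,x)$ least. Then $B\subseteq B_{e_0,x}$, so $x\in\Phi(B_{e_0,x})$ and $x\in A$, a contradiction.
\end{proof}

\begin{thm}\label{thm:aux}
Suppose that the only uncertainty functors in $T$ are $\Delta$ and $\Delta^*$. Then each $\Des_S$ is analytic. For $\Gamma\cup\{\varphi\}\subseteq\Form_S$, we have $\Gamma\models_S\varphi$ over $T$-coalgebras iff $\Gamma\vdash_{S^E}\varphi$ in the calculus $D_{T^E}$.
\end{thm}

\begin{proof}
Let $V$ be the disjoint union of the spaces $V_S$. For $A\subseteq V$ write $A_S=A\cap V_S$, and define $\Phi(A)$ sort by sort.
\begin{itemize}
\item For a constant $M$, $\Phi(A)_M=\Des_M$.
\item For the sorts $S_1\times S_2$, $S_1+S_2$ and $\Id$, take the valuations determined, through the semantic clauses, by the elements of $A_{S_1}\times A_{S_2}$, $A_{S_1}+A_{S_2}$ and $A_T$ respectively.
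\item For $\Delta^*S$, take the valuations determined by the functions $\varphi\mapsto\sup_n\mu_n\{y\mid\varphi\in y\}$, where each $\mu_n$ is a Borel probability on $V_S$ that gives $A_S$ outer measure one. For $\Delta S$, do the same with constant sequences $(\mu_n)$.
\end{itemize}
The operator $\Phi$ is monotone. It satisfies the hypothesis of Lemma \ref{lem:gfp}, because $\{(y,\mu)\mid\mu(B_y)=1\}$ is analytic when $B$ is \cite[29.26]{Kec}. Let $A$ be the analytic set given by that lemma.

The set $\Des$ of all descriptions satisfies $\Des\subseteq\Phi(\Des)$. Indeed, given $\cP^*\in\Delta^*SX$, choose countably many members of $\cP$ that have the same supremum as $\cP$ on every formula. Their images under the measurable map $\des:SX\to V_S$ give $\Des_S$ outer measure one. The case of $\Delta$ is the same, and the other sorts are immediate. Hence $\Des\subseteq A$.

We now build a $T^E$-coalgebra on $A_{\Id}$. Give each $A_S$ the $\sigma$-algebra of its universally measurable subsets. Since $A\subseteq\Phi(A)$, the Jankov--von Neumann theorem \cite[18.1]{Kec} provides witnesses $(\mu_{x,n})_n$ for the points $x\in A_{FS}$, universally measurable in $x$, with $\mu_{x,n}(A_S)=1$. Universally measurable maps pull back universally measurable sets to such sets, and $\mu\mapsto\mu(B)$ is universally measurable when $B$ is \cite[Section 7.7]{BS}. Therefore $\rho(x)=\{\mu_{x,n}\mid n\in\N\}^*$ defines measurable maps $A_{\Delta^*S}\to\Delta_E(A_S)$ and $A_{\Delta S}\to\Delta(A_S)$. The maps $[\kappa]^-$ are continuous, and they send $A$ into $A$ at the points that contain $\neg[\kappa]\bot$.

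The recursion in the proof of Theorem \ref{thm:tame} now gives measurable maps $r_S:A_S\to S^E(A_{\Id})$ and a $T^E$-coalgebra on $A_{\Id}$. The same induction shows that $r_S(x)$ satisfies a formula $\varphi\in\Form_S$ iff $\varphi\in x$. Passing to the associated $T$-coalgebra gives $A\subseteq\Des$, so $\Des=A$ is analytic.

We have shown that a subset of $\Form_S$ is satisfiable in a $T$-coalgebra iff it is satisfiable in a $T^E$-coalgebra. The last assertion follows from the soundness of $D_{T^E}$ and Theorem \ref{thm:tame}.
\end{proof}

\begin{cor}
If $T$ is wild and its only uncertainty functors are $\Delta$ and $\Delta^*$, then $\Des_{\Id}$ is complete analytic. No analytic calculus in the language of $T$ derives all the valid sequents of that language, while the analytic calculus $D_{T^E}$ derives exactly the valid ones.
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:wild} and \ref{thm:aux}.
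\end{proof}

\end{document}
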